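\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\title{Asymptotic Point Identification of Dynamic Treatment Regimes
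with Rare Switches and Renewing Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\emergencystretch}{2em}
\maketitle

\begin{abstract}
We consider dynamic treatment regimes over $T$ visits, with finite state
spaces and positivity, when an unmeasured factor of unrestricted strength
acts at every visit. The factor may persist and react to past treatments,
provided that at each visit it is drawn afresh with probability $1/\tau$.
The case $\tau=1$ is the contemporaneous model of \citet{AF2026}. We show
that the sharp causal bounds can shrink to a point as $T$ grows, although a
fixed share of patients leave the regime for unrecorded reasons. Suppose
that the observed probability of leaving is at most $\Lambda/T$ per visit,
and that each structurally possible next state has observed probability at
least $\eta\le1/2$. For fixed $\Lambda,\eta,\tau$, the worst-case error of
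the g-formula over such laws and all outcomes in $[0,1]$ has exact order
$T^{-1/2}$, $(\log T/T)^{1/2}$ or $T^{-\alpha}$, according as
$\alpha=\log(1-1/\tau)/\log\eta$ is above, at or below $1/2$. If $\tau$ may
grow, this error vanishes if and only if $\tau=o(\log T)$. We then turn to
regime selection. Suppose that patients switch treatment with probability
at most $\Lambda/T$ per visit, where $\Lambda\ge1$, and that the observed
dynamics have steps of order $T^{-1/2}$ and approximate a controlled
diffusion with a regular value function. If $\tau\Lambda=o(\sqrt T)$, the
optimal value under a slowly growing budget of switches is identified in
the limit, and an explicit regime attains it. This threshold cannot be
improved in general, and unrestricted Q-learning can fail even when
$\tau=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime $d=(d_0,\ldots,d_{T-1})$ prescribes a treatment
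at each of $T$ visits on the basis of what has been recorded so far. Its
value is the mean outcome that would result if everyone followed it,
\[
V^d=\E[Y^d].
\]
The g-formula \citep{Robins1986} computes this value from observational
data, and backward induction \citep{Murphy2003} optimizes it, provided that
no unrecorded factor influences both the treatments and the patient's
course. Without this proviso one can in general only bound the value.

\citet{AF2026} obtain such bounds by limiting the duration of a confounder
while leaving its strength free. In their model each unmeasured factor
affects one treatment and the following state, and backward induction over
local Manski sets gives the sharp bounds. They caution that narrow bounds
should not be expected when many cells are confounded (their Remark~4.5),
and they leave open the case of factors that last for several visits. This
raises the question of how much a limit on duration can identify.

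We show that, with frequent monitoring, it can identify the value itself.
Think of a fixed follow-up period in which visits are frequent but changes
of treatment are not, so that a patient leaves the regime with probability
about $\Lambda/T$ per visit. A share of about $1-e^{-\Lambda}$ then leaves
at some point, and every departure may be caused by the confounder. For a
binary outcome, the bounds of \citet{Manski1990} keep a width of about
$1-e^{-\Lambda}$ however large $T$ is. We allow a persistent confounder with
arbitrary state space and dynamics. We ask only that it be \emph{renewed},
that is, redrawn without reference to its earlier values, with probability
$1/\tau$ at each visit. The renewal times are not observed. State spaces
are finite and positivity is assumed throughout.

Our first main result, Theorem~\ref{thm:rate}, covers every outcome in
$[0,1]$, including outcomes that depend on the whole trajectory. Suppose
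that each possible next state has observed probability at least
$\eta\le1/2$. For fixed $\Lambda$, $\eta$ and $\tau$, the worst-case width
of the sharp bounds has exact order
\[
T^{-\min(1/2,\,\alpha)},\qquad \alpha=\frac{\log(1-1/\tau)}{\log\eta},
\]
with an extra factor $\sqrt{\log T}$ when $\alpha=1/2$. If $\tau$ may grow,
the worst-case width vanishes exactly when $\tau=o(\log T)$. No Markov
property or smoothness is assumed. For $\tau=1$, Theorem~\ref{thm:contemp}
gives a condition that is necessary and sufficient for any given sequence
of observational laws.

Our second main result, Theorem~\ref{thm:compare}, covers regimes that
order switches which patients would rarely make at that visit. It needs no
lower bound $\eta$. If $16\tau^2\Lambda\le T$ and the regime orders at most
$n$ such switches, then the causal and observed transition probabilities
differ by at most $3\tau(\Lambda+n)$ in expected total variation,
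\emph{summed over all visits}. When the observed dynamics have steps of
order $T^{-1/2}$ and approximate a controlled diffusion with a regular value
function, this identifies the optimal value with $n$ switches in the limit,
provided that $n\to\infty$ and $\tau(\Lambda+n)=o(\sqrt T)$
(Theorem~\ref{thm:diffusion}). Examples show that the threshold $\sqrt T$
cannot be improved, and that Q-learning without a limit on switches can
lose a fixed amount of value.

The common idea is to follow a patient who is held to the regime against
the treatment that would have been chosen. The data say nothing about this
patient until the next renewal. From then on, the patient evolves like an
observed patient with the same history whose confounder has just been
renewed. The difficulty is that such patients form a hidden subgroup, whose
transitions need not be the observed ones. We control this subgroup by
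treating the renewals as unobserved randomizations. Bessel's inequality
limits their combined effect on any outcome, and a relative entropy
contraction limits how long the effect of each one lasts.

\paragraph{Related work.}
The closest work is \citet{AF2026}, whose sharpness theorem we use in
Section~\ref{subsec:contemp}. Under memoryless confounding of bounded
strength, \citet{BrunsSmith2021} and \citet{BrunsSmithZhou2023} bound policy
values by robust dynamic programming. \citet{Namkoong2020} and
\citet{Tan2025} allow dependence across periods under sensitivity
restrictions. \citet{Kausik2024} show that, for general confounders with
memory, fitted Q-evaluation can have an error as large as the range of the
value. Point identification has been obtained from proxies
\citep{Tennenholtz2020}, mediators \citep{Shi2022} and instruments
\citep{Xu2023}. \citet{HuWager2023} use mixing of a hidden state, but assume
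that treatment does not depend on it. We know of no earlier work giving
point identification, or its rate, from renewal and rare switching when the
confounder has unrestricted strength.

Several of our tools are classical. Theorem~\ref{thm:contemp} applies the
Hellinger method of \citet{Kakutani1948}, in the sequential form found in
\citet[Chapter~V]{JacodShiryaev2003}. Writing a minorized transition as a
random renewal is the splitting device of \citet{AthreyaNey1978}. The
entropy contraction in Lemma~\ref{lem:filter} is that of
\citet{BoyenKoller1998}. That an adversary needs about $\sqrt T$
interventions to control a sequence of $T$ coin tosses goes back to
\citet{LLS1989}, and the scale $\log T$ is that of the longest run
\citep{ErdosRenyi1970}. Section~\ref{subsec:diffusion} uses perturbed test
functions \citep{Kushner1984} and piecewise constant controls
\citep{Krylov1999}. All our results concern a known observational law; we
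do not study estimation.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:evaluation}
treats the evaluation of a regime for arbitrary outcomes, and
Section~\ref{sec:selection} treats switching and regime selection.
Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes. The two main theorems are proved in
Appendices~\ref{app:rate} and~\ref{app:compare}.

\section{Causal Model}\label{sec:model}

\subsection{Variables, Regimes, and Renewing Confounders}

States $S_0,\ldots,S_T$ and treatments $A_0,\ldots,A_{T-1}\in\cA$ take
values in finite sets. The initial state records a baseline treatment
$A_{-1}$. The history at stage $t$ is $H_t=(S_0,A_0,\ldots,A_{t-1},S_t)$,
and the outcome $Y$ is a function of $H_T$. As in \citet{AF2026}, each
history $h$ and treatment $a$ have a given nonempty \emph{structural
successor set} $\cS_{t+1}(h,a)$. A history is \emph{possible} if each of its
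transitions respects these sets. The following assumption on the
observational law $P$ is in force throughout.

\begin{assumption}[Positivity]\label{ass:pos}
A history has positive probability under $P$ if and only if it is possible.
\end{assumption}

\begin{definition}[Renewing confounder]\label{def:model}
Fix $\tau\ge1$ and put $q=1-1/\tau$. A model with renewal time $\tau$ draws
$S_0$ and then, for $t=0,\ldots,T-1$, draws in order
\begin{align*}
R_t&\sim\mathrm{Bernoulli}(1/\tau)\qquad(\text{except that }R_0=1),\\
U_t&\sim
\begin{cases}
\nu_t(\cdot\mid H_t)&\text{if }R_t=1,\\
m_t(\cdot\mid H_t,U_{t-1})&\text{if }R_t=0,
\end{cases}\\
A_t&\sim \pi_t(\cdot\mid H_t,U_t),\\
S_{t+1}&\sim \lambda_t(\cdot\mid H_t,A_t,U_t).
\end{align*}
Each line is the conditional law given everything drawn before. The $U_t$
take values in standard Borel spaces, and the kernels are arbitrary, except
that $\lambda_t$ is supported on $\cS_{t+1}(H_t,A_t)$. Neither $R_t$ nor
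$U_t$ is observed. We write $\cM_\tau(P)$ for the class of such models in
which $H_T$ has law $P$.
\end{definition}

Equivalently, the transition kernel of the confounder is bounded below by
$\tau^{-1}\nu_t(\cdot\mid H_t)$. Hence $\cM_\tau(P)$ increases with $\tau$.
An example is a hidden Markov condition that, from any level and under any
treatment, moves to its resting level with probability at least $1/\tau$
per visit. A permanent trait is excluded.

A \emph{regime} $d$ replaces the draw of $A_t$ by $A_t=d_t(H_t)$ and leaves
the other kernels unchanged. We write $P_M^d$ for the resulting law of $H_T$
in model $M$, $\E_M^d$ for its expectation, and $V_M^d=\E_M^d[Y]$. The
\emph{sharp bounds} are the infimum and supremum of $V_M^d$ over
$\cM_\tau(P)$. A \emph{$d$-history} is a possible history whose treatments
agree with $d$. For a $d$-history $h$, put
\begin{align*}
\rho_t(h)&=P(A_t\ne d_t(h)\mid H_t=h),\\
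p_t(s\mid h)&=P(S_{t+1}=s\mid H_t=h,\ A_t=d_t(h)).
\end{align*}
We omit the argument when it is $H_t$. The \emph{g-formula law} $G^d$ draws
$S_0$ from $P$, assigns treatments by $d$, and draws states from the $p_t$.

With $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$, define
\[
\Delta_\tau^d(P)=\sup_{M\in\cM_\tau(P)}\|P_M^d-G^d\|.
\]
This is the largest possible error of the g-formula over outcomes in
$[0,1]$. The model with constant $U_t$ that reproduces $P$ has
$P_M^d=G^d$. The largest width of the sharp bounds over such outcomes
therefore lies between $\Delta_\tau^d(P)$ and $2\Delta_\tau^d(P)$.

\subsection{Overrides and Renewals}\label{subsec:overrides}

Fix $M\in\cM_\tau(P)$ and $d$. Run the model under $d$, but at each stage
also draw a natural treatment from $\pi_t(\cdot\mid H_t,U_t)$ and discard
it. Let $D_t=1$ if it differs from $d_t(H_t)$, and $D_t=0$ otherwise. We
call the first case an \emph{override}. Let $\Q$ be the law of this process
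and $\E$ its expectation. Under $\Q$, the history $H_T$ has law $P_M^d$. Put
\[
\Omega_t=\{D_0=\cdots=D_{t-1}=0\}.
\]

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\roman*)]
\item For each $d$-history $h$, we have $\Q(H_t=h,\Omega_t)=P(H_t=h)>0$,
\[
\Q(D_t=1\mid H_t=h,\Omega_t)=\rho_t(h),\qquad
\Q(S_{t+1}=s\mid H_t=h,\Omega_{t+1})=p_t(s\mid h).
\]
\item Given $R_t=1$ and everything drawn before $R_t$, the law of
$(U_j,D_j,S_{j+1})_{j\ge t}$ depends only on $H_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the observational and the intervened process with the same random
draws. They agree until the first override, which is the first stage at
which the observational process leaves $d$. This gives (i). When $R_t=1$,
no later kernel involves $U_0,\ldots,U_{t-1}$ or a discarded treatment,
which gives (ii).
\end{proof}

All our lower bounds for $\tau>1$ use the following construction.

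\begin{lemma}[Flare model]\label{lem:flare}
Let $\cA=\{-1,1\}$, and suppose that
$P(A_t\ne A_{t-1}\mid H_t)=\rho\le1/2$ at every history. Fix a successor
$z_t(h,a)\in\cS_{t+1}(h,a)$ for each $t,h,a$. There is a model in
$\cM_\tau(P)$ with the following properties under every regime.
\begin{enumerate}[label=(\roman*)]
\item Given the earlier stages and all the $R_j$, an override at stage $t$
has probability $\rho$ if $d_t(H_t)=A_{t-1}$, and $1-\rho$ otherwise.
\item Call stage $t$ \emph{forced} if there is an override at some $j\le t$
and no renewal in $(j,t]$. At a forced stage, $S_{t+1}=z_t(H_t,A_t)$. At any
other stage, $S_{t+1}$ is drawn from $P(\cdot\mid H_t,A_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $U_t=(U_t',F_t)$. Using a fresh coin, let $U_t'=-A_{t-1}$ with
probability $\rho$, and $U_t'=A_{t-1}$ otherwise. Let $F_t=0$ at a renewal,
and $F_t=\max(F_{t-1},\ind\{A_{t-1}\ne U'_{t-1}\})$ otherwise. The natural
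treatment is $U_t'$. The next state is $z_t(H_t,A_t)$ if $F_t=1$ or
$A_t\ne U_t'$, and is drawn from $P(\cdot\mid H_t,A_t)$ otherwise. Without
intervention the first case never occurs, so the model reproduces $P$.
Properties (i) and (ii) hold by construction.
\end{proof}

\section{Regime Evaluation for Arbitrary Outcomes}\label{sec:evaluation}

\subsection{Contemporaneous Confounding: An Exact Criterion}
\label{subsec:contemp}

For $\tau=1$, Definition~\ref{def:model} is the model of \citet{AF2026} with
the full history as the state and confounding permitted at every stage. The
dependence of $\nu_t$ on $H_t$ adds nothing, since $U_t$ can be generated
from $H_t$ and an independent uniform variable. Their Theorem~3.8 says that
the laws $P_M^d$, $M\in\cM_1(P)$, are exactly those obtained from $G^d$ by
replacing each $p_t$ with
\begin{equation}\label{eq:manski}
\kappa_t(\cdot\mid h)=(1-\rho_t(h))\,p_t(\cdot\mid h)
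+\rho_t(h)\,r_t(\cdot\mid h),
\end{equation}
where $r_t(\cdot\mid h)$ is any distribution on the successor set.

Let $\eta_t(h)$ be the smallest value of $p_t(\cdot\mid h)$ on that set. Put
$\iota_t=\rho_t^2/(\rho_t+\eta_t)$ if the set has at least two elements, and
$\iota_t=0$ otherwise. Finally, let
\[
\Xi=\sum_{t=0}^{T-1}\iota_t(H_t).
\]
We write $\E^G$ for expectation under $G^d$.

\begin{theorem}[Criterion under contemporaneous confounding]
\label{thm:contemp}
With $u=\E^G\min(4\Xi,1)$,
\[
1-\bigl(\E^Ge^{-\Xi/32}\bigr)^{1/2}\le\Delta_1^d(P)\le\sqrt{u/2}+u.
\]
Hence, along any sequence of horizons, laws and regimes, $\Delta_1^d(P)\to0$
if and only if $\Xi\to0$ in $G^d$-probability. If $\Xi\to\infty$ in
$G^d$-probability, then $\Delta_1^d(P)\to1$.
\end{theorem}

\begin{proof}
If there is only one successor, then $\kappa_t=p_t$. Otherwise
$\eta_t\le1/2$.

\emph{Upper bound.} If $\iota_t\le1/4$ at a history with at least two
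successors, then $\rho_t\le1/2$. The relative entropy $\KL(p_t\|\kappa_t)$
is convex in $r_t$, so it is largest at a point mass. For a point mass at
$z$,
\[
\KL(p_t\|\kappa_t)\le\sum_s\frac{(p_t(s)-\kappa_t(s))^2}{\kappa_t(s)}
\le\frac{\rho_t^2}{1-\rho_t}+\frac{\rho_t^2}{(1-\rho_t)p_t(z)+\rho_t}
\le4\iota_t.
\]
Let $Q$ have the kernels~\eqref{eq:manski}. Let $Q'$ use $\kappa_t$ while
$\sum_{j\le t}\iota_j\le1/4$, and $p_t$ afterwards. The chain rule gives
$\KL(G^d\|Q')\le u$. The laws $Q$ and $Q'$ agree on trajectories with
$\Xi\le1/4$. By Pinsker's inequality,
\[
\|G^d-Q\|=\sum_h\bigl(G^d(h)-Q(h)\bigr)^+
\le\|G^d-Q'\|+G^d(\Xi>1/4)\le\sqrt{u/2}+u.
\]

\emph{Lower bound.} Let $r_t$ be a point mass at a least likely successor.
When there are at least two successors,
\[
1-\sum_s\sqrt{p_t(s)\kappa_t(s)}
\ge\tfrac12\Bigl(\sqrt{\eta_t+\rho_t(1-\eta_t)}-\sqrt{\eta_t}\Bigr)^2
\ge\frac{\iota_t}{32}.
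\]
Let $Z=dQ/dG^d$. Since $(1-x)e^x\le1$, successive conditioning gives
$\E^G[Z^{1/2}e^{\Xi/32}]\le1$. By the Cauchy--Schwarz inequality,
\[
1-\|Q-G^d\|=\E^G\min(Z,1)\le\E^GZ^{1/4}
\le\bigl(\E^Ge^{-\Xi/32}\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:squares}
If $\rho_t=\Lambda/T$ and $\eta_t=\eta\le1/2$ is fixed, then $\Xi$ is of
order $\Lambda^2/T$. The bounds then collapse for all outcomes exactly when
$\Lambda=o(\sqrt T)$. If instead $\Lambda$ is fixed and each stage has a
successor with probability of order $1/T$, such as an acute event that the
confounder may cause directly, then $\Xi$ stays away from zero. Some
condition on the least likely successor is therefore needed.
\end{remark}

\subsection{Persistent Confounding: The Exact Rate}\label{subsec:rate}

For $\tau>1$ the description~\eqref{eq:manski} is no longer available. Fix
$0<\Lambda\le T/2$ and $0<\eta\le1/2$. We consider laws and regimes such
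that, for all $d$-histories $h$ and all $s\in\cS_{t+1}(h,d_t(h))$,
\begin{equation}\label{eq:class}
\rho_t(h)\le\Lambda/T,\qquad p_t(s\mid h)\ge\eta.
\end{equation}
Neither condition involves the confounder. Given $U_t$, both the treatment
and the next state may be deterministic. Let $\cE_T(\Lambda,\eta,\tau)$ be
the supremum of $\Delta_\tau^d(P)$ over all finite spaces, successor sets,
laws and regimes satisfying~\eqref{eq:class}. With $0^0=1$, put
\[
B_k=\sum_{i=1}^kq^{2(i-1)}\eta^{-i}.
\]

\begin{theorem}[Exact rate of identification]\label{thm:rate}
\begin{enumerate}[label=(\alph*)]
\item Under~\eqref{eq:class}, for every integer $k\ge1$,
\[
\Delta_\tau^d(P)\le2\Lambda q^k
+5\Lambda\sqrt{\frac{(1+\Lambda)\,\tau B_k}{T}}.
\]
\item Fix $\Lambda,\eta,\tau$, and let $\alpha=\log q/\log\eta$, with
$\alpha=\infty$ if $\tau=1$. As $T\to\infty$,
\[
\cE_T(\Lambda,\eta,\tau)\asymp
\begin{cases}
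T^{-1/2}&\text{if }\alpha>1/2,\\
(\log T/T)^{1/2}&\text{if }\alpha=1/2,\\
T^{-\alpha}&\text{if }\alpha<1/2.
\end{cases}
\]
The implied constants depend only on $\Lambda,\eta,\tau$.
\item For fixed $\Lambda$ and $\eta$, we have
$\cE_T(\Lambda,\eta,\tau_T)\to0$ if and only if $\tau_T=o(\log T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
The two rates have different sources. Short episodes of confounding are lost
among the ordinary fluctuations of $T$ observations, which gives $T^{-1/2}$.
An episode that lasts $\log T/\log(1/\eta)$ visits can leave a pattern that
chance would seldom produce, and such an episode has probability of order
$T^{-\alpha}$. For $\eta=1/2$, the second effect takes over at
$\tau=2+\sqrt2$. The g-formula itself does not involve $\tau$, so the
analyst need not know it.
\end{remark}

\section{Treatment Switches and Optimal Regime Selection}
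\label{sec:selection}

A \emph{switch} occurs at stage $t$ if $A_t\ne A_{t-1}$. When observed
switches are rare, a regime that orders one has $\rho_t$ close to $1$ at
that stage. The next transition is then essentially unidentified, so no
result for all outcomes is possible. We show that the damage is comparable
to losing control of about $\tau$ transitions.

\subsection{Comparison of Causal and Observed Transitions}

For $M\in\cM_\tau(P)$ and a regime $d$, put
\[
J_t=\bigl\|P_M^d(S_{t+1}\in\cdot\mid H_t)-p_t(\cdot\mid H_t)\bigr\|.
\]

\begin{theorem}[Comparison theorem]\label{thm:compare}
Let $\Lambda>0$ satisfy $16\tau^2\Lambda\le T$, and let $N$ be the number of
stages with $\rho_t(H_t)>\Lambda/T$. For every regime $d$ and every
$M\in\cM_\tau(P)$,
\[
\E_M^d\sum_{t=0}^{T-1}J_t\le3\tau\bigl(\Lambda+\E_M^dN\bigr).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

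Section~\ref{subsec:walk} shows that both terms have the right order. For
the rest of this section we make the following assumption.

\begin{assumption}[Rare switching]\label{ass:rare}
$P(A_t\ne A_{t-1}\mid H_t)\le\Lambda/T$ at every possible history.
\end{assumption}

Let $\cD_n$ be the class of regimes that make at most $n$ switches on every
trajectory. Under Assumption~\ref{ass:rare}, $N\le n$ for $d\in\cD_n$.

\subsection{Backward Induction with a Budget of Switches}

Let $\cA_n(h)=\cA$ if $h$ contains fewer than $n$ switches. Otherwise let
$\cA_n(h)$ contain only the current treatment. Define $W_T=Y$ and
\begin{equation}\label{eq:budget}
W_t(h)=\max_{a\in\cA_n(h)}\E^P[W_{t+1}(H_{t+1})\mid H_t=h,A_t=a].
\end{equation}
Let $d^*\in\cD_n$ choose a maximizer at each history. Let $\omega$ be the
largest value of $W_{t+1}(h,a,s)-W_{t+1}(h,a,s')$ over stages $t$, possible
histories $h$, actions $a\in\cA_n(h)$ and successors
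$s,s'\in\cS_{t+1}(h,a)$. Thus $\omega$ is the largest effect of a single
transition on the value function, and it is determined by $P$.

\begin{corollary}[Regret of Q-learning with a budget]\label{cor:budget}
Suppose that Assumption~\ref{ass:rare} holds and $16\tau^2\Lambda\le T$. For
every $M\in\cM_\tau(P)$, both $V_M^{d^*}$ and $\max_{d\in\cD_n}V_M^d$ are
within $3\tau\omega(\Lambda+n)$ of $\E^PW_0$. In particular,
\[
\max_{d\in\cD_n}V_M^d-V_M^{d^*}\le6\tau\omega(\Lambda+n).
\]
\end{corollary}

\begin{proof}
For $d\in\cD_n$, equation~\eqref{eq:budget} gives
$\E_M^d[W_{t+1}-W_t\mid H_t]\le\omega J_t$. For $d=d^*$, the same
conditional mean is also at least $-\omega J_t$. Sum over $t$ and apply
Theorem~\ref{thm:compare}.
\end{proof}

\begin{remark}[Financial interpretation]
\citet{AF2026} compare their bounds to bid and ask prices. In that language,
Corollary~\ref{cor:budget} treats confounding as a transaction cost of at
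most $3\tau\omega$ per trade. A trade is either a switch that the regime
imposes or a natural switch that it prevents.
\end{remark}

\subsection{Identification of the Optimal Value in the Diffusion Limit}
\label{subsec:diffusion}

We now let the visits subdivide the time interval $[0,1]$. Let $X_t\in\R^m$
be a function of $H_t$, such as a vector of biomarkers, with $X_0=x_0$, and
let $Y=y(X_T)$. For $a\in\cA$, let the vector $b_a(x)$ and the positive
semidefinite matrix $\Sigma_a(x)$ be bounded and Lipschitz. For a function
$f(s,x)$ on $[0,1]\times\R^m$, put
\[
\cL_af=\partial_sf+b_a\cdot\nabla f+\tfrac12\tr(\Sigma_a\nabla^2f).
\]
Fix $\gamma\in(0,1]$. Let $|f|_\gamma$ be the sum of the supremum norms and
$\gamma$-H\"older seminorms of $\partial_sf$, $\nabla f$ and $\nabla^2f$,
for the distance $|s-s'|^{1/2}+|x-x'|$.

\begin{assumption}[Observed diffusion approximation]\label{ass:diff}
There are constants $C_0$ and $\delta\le1$ with the following properties.
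\begin{enumerate}[label=(\roman*)]
\item $|X_{t+1}-X_t|\le C_0T^{-1/2}$ on every possible history.
\item For each $f$ with $|f|_\gamma\le1$, there are functions $\zeta_t(H_t)$
with $|\zeta_t|\le C_0T^{-1/2}$ such that $u_t=f(t/T,X_t)+\zeta_t$ satisfies
\[
\bigl|\E^P[u_{t+1}-u_t\mid H_t,A_t=a]-T^{-1}\cL_af(t/T,X_t)\bigr|
\le\delta/T\qquad\text{for }a=A_{t-1}.
\]
\item The equation $\max_a\cL_av=0$, $v(1,\cdot)=y$, has a solution with
$|v|_\gamma<\infty$.
\end{enumerate}
\end{assumption}

Condition (ii) concerns only patients who do not switch. By Taylor's formula
it holds with $\zeta_t=0$ and $\delta=O(T^{-\gamma/2})$ if their increments
have conditional mean $b_a/T$ and covariance $\Sigma_a/T$, up to
$O(T^{-3/2})$. The terms $\zeta_t$ leave room for short-range dependence
between increments. The function $v$ is the optimal value of the controlled
diffusion with these coefficients, in which switching is free and there is
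no confounding. Condition (iii) holds for some $\gamma$ if $b_a$, $\Sigma_a$
and $\nabla y$ are smooth and bounded together with their derivatives, and
the $\Sigma_a$ are uniformly positive definite
\citep[Chapter~6]{Krylov1987}.

The \emph{review regime} $d^{(n)}\in\cD_n$ reconsiders treatment only at the
stages $t_i=\lfloor iT/n\rfloor$, $i=0,\ldots,n-1$. At stage $t_i$ it
chooses a maximizer of $a\mapsto\cL_av(t_i/T,X_{t_i})$, and it keeps that
treatment until the next review.

\begin{theorem}[Identification of the optimal value]\label{thm:diffusion}
Suppose that Assumptions~\ref{ass:rare} and~\ref{ass:diff} hold. Let
$n\ge1$, and suppose that $\beta:=\tau(\Lambda+n)/\sqrt T\le1/4$. Then, for
every $M\in\cM_\tau(P)$,
\[
v(0,x_0)-C\bigl(\delta+\beta+n^{-\gamma/2}\bigr)
\le V_M^{d^{(n)}}
\le\max_{d\in\cD_n}V_M^d
\le v(0,x_0)+C(\delta+\beta).
\]
The constant $C$ depends only on $m$, $\gamma$, $C_0$, $|v|_\gamma$ and the
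coefficients $b_a,\Sigma_a$.
\end{theorem}

If $\delta\to0$ and $\tau(1+\Lambda)=o(\sqrt T)$, we can choose
$n\to\infty$ with $\beta\to0$. The optimal value over $\cD_n$, the maximin
value over $\cD_n$, and both sharp bounds for $d^{(n)}$ then converge to
$v(0,x_0)$.

\begin{proof}
Since $\tau^2\Lambda\le\beta^2T\le T/16$, Theorem~\ref{thm:compare} applies.
Fix $d\in\cD_n$ and put $\bar J_t=J_t+\ind\{A_t\ne A_{t-1}\}$. Then
\begin{equation}\label{eq:total}
T^{-1/2}\,\E_M^d\sum_t\bar J_t\le4\beta.
\end{equation}
Let $|f|_\gamma\le1$, and take $u_t$ from Assumption~\ref{ass:diff}(ii). On
every possible history, $|u_{t+1}-u_t|\le CT^{-1/2}$ and $|\cL_af|\le C$.
Hence
\begin{equation}\label{eq:onestep}
\bigl|\E_M^d[u_{t+1}-u_t\mid H_t]-T^{-1}\cL_{A_t}f(t/T,X_t)\bigr|
\le\delta/T+CT^{-1/2}\bar J_t.
\end{equation}
At a switch this follows from the two bounds just stated. At other stages it
follows from Assumption~\ref{ass:diff}(ii) and the definition of $J_t$.

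Apply~\eqref{eq:onestep} to a multiple of $v$ and sum over $t$. Using
\eqref{eq:total} and $T^{-1/2}\le\beta$, we obtain
\begin{equation}\label{eq:verify}
\Bigl|V_M^d-v(0,x_0)-\frac1T\sum_t\E_M^d\,\cL_{A_t}v(t/T,X_t)\Bigr|
\le C(\delta+\beta).
\end{equation}
Since $\cL_av\le0$ for all $a$, this proves the upper bound.

Now take $d=d^{(n)}$, put $t_n=T$, and let $\varphi(x)=|x|^2/(1+|x|^2)$.
Conditionally on $H_{t_i}$, apply~\eqref{eq:onestep} to a multiple of
$\varphi(\cdot-X_{t_i})$. For $t_i\le t<t_{i+1}$ this gives
\[
\E_M^d\,\varphi(X_t-X_{t_i})
\le C\Bigl(\frac1n+T^{-1/2}
+T^{-1/2}\,\E_M^d\sum_{t_i\le j<t_{i+1}}\bar J_j\Bigr).
\]
We have $n\le\sqrt T$, and each block has at most $2T/n$ stages. By
\eqref{eq:total}, the average of the left side over all $T$ stages is
therefore at most $C/n$. Each $\cL_av$ is bounded and H\"older continuous,
and $\cL_{A_t}v$ vanishes at $(t_i/T,X_{t_i})$. Thus
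\[
|\cL_{A_t}v(t/T,X_t)|\le C\bigl(1/n+\varphi(X_t-X_{t_i})\bigr)^{\gamma/2}.
\]
By Jensen's inequality, the average in~\eqref{eq:verify} is at least
$-Cn^{-\gamma/2}$. This proves the lower bound.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $\cA=\{-1,1\}$, and the observed switching probability is
$\rho=\Lambda/T\le1/2$ at every history. The state is a biomarker $X_t$ that
moves by $\pm T^{-1/2}$ at each visit, and $Y=X_T$. We use the flare model
of Lemma~\ref{lem:flare} in which every forced step is downward.

\subsection{A Random Walk: Sharpness of the Threshold}\label{subsec:walk}

Let $X_0=0$, and let the observed steps be fair whatever the history and
treatment. Assumption~\ref{ass:diff} holds with $v(s,x)=x$. In the
unconfounded model every regime has value $0$.

\begin{proposition}\label{prop:walk}
Let $\Lambda\ge1$ and $2\tau\Lambda\le T$. In the flare model, every regime
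has value at most $-\tau\Lambda/(22\sqrt T)$. If also $\tau n\le T$, the
regime that switches at each stage $\lfloor iT/n\rfloor$, $0\le i<n$, has
value at most $-\tau n/(11\sqrt T)$.
\end{proposition}

\begin{proof}
The value is $-T^{-1/2}$ times the expected number of forced stages. Let
$w=\lfloor\tau\rfloor\ge\tau/2$, so that $q^{w-1}\ge1/e$. A stage $t\ge w-1$
is forced if there is an override in $[t-w+1,t]$ and no renewal in
$(t-w+1,t]$. This has probability at least
$e^{-1}(1-(1-\rho)^w)\ge w\rho/(2e)$. There are at least $T/2$ such stages,
so the expected number of forced stages is at least $\tau\Lambda/(8e)$.

For the second regime, each switch is an override with probability at least
$1/2$. Each of the $w$ stages starting at a switch is thus forced with
probability at least $1/(2e)$. These $n$ windows are disjoint and lie within
the horizon, which gives at least $\tau n/(4e)$.
\end{proof}

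In this model, $\E_M^d\sum_tJ_t$ is half the expected number of forced
stages. Theorem~\ref{thm:compare} is therefore sharp up to an absolute
constant when $\Lambda\ge1$ and $\tau n\le T$. Moreover, for $\Lambda\ge1$,
the optimal value is not identified in the limit unless
$\tau\Lambda=o(\sqrt T)$, whatever the budget of switches. If
$2\tau\Lambda>T$, this follows by applying the proposition with the smaller
renewal time $T/(2\Lambda)$.

\subsection{A Threshold Rule: Failure of Unrestricted Q-Learning}

Fix $\Lambda$ and take $\tau=1$. Let $X_0=-\frac12T^{-1/2}$, and let the
observed probability of an upward step be
\[
\tfrac12\bigl(1+T^{-1/2}A_t\tanh X_t\bigr),
\]
for patients who switch and those who do not alike. Assumption~\ref{ass:diff}
holds with $b_a(x)=a\tanh x$ and $\Sigma_a=1$. The control
$a=\operatorname{sign}x$ has drift $|\tanh x|$, so $v(0,0)>0$. By
Theorem~\ref{thm:diffusion}, review regimes with $n\to\infty$ and
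$n=o(\sqrt T)$ have values tending to $v(0,0)$, uniformly over $\cM_1(P)$.

\begin{proposition}
Backward induction on $P$ without a budget selects the rule
$A_t=\operatorname{sign}X_t$. In the flare model, the value of this rule
satisfies $\limsup_{T\to\infty}V_M^d\le0$.
\end{proposition}

\begin{proof}
Write $\epsilon=T^{-1/2}$. The value function $W_t$ depends only on $X_t$,
whose possible values are nonzero and spaced $2\epsilon$ apart. If $W_{t+1}$
is strictly increasing, then
$W_t(x)<W_{t+1}(x+\epsilon)<W_t(x+2\epsilon)$. So every $W_t$ is strictly
increasing, and the best action is $\operatorname{sign}x$.

Let $N'$ be the number of switches made by this rule, and $F$ the number of
forced stages. Then $\E F\ge\E N'/2$. Unforced steps have mean at most
$1/T$. Hence $X_T\le1-\epsilon F+Z$, where $Z$ is the sum of the centered
unforced steps, so that $\E Z=0$ and $\E Z^2\le1$. If $\E N'\ge2\sqrt T$,
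the value is at most $0$.

Otherwise, let $B$ be the event that some switch is not an override. Then
$\Q(B)\le\rho\,\E N'\le2\Lambda\epsilon$. Outside $B$, every arrival at
$\epsilon/2$ causes a switch and hence a downward step, so
$X_T\le\epsilon/2$. The value is therefore at most
$\epsilon/2+\E[(1+Z)\ind_B]\le\epsilon/2+2\sqrt{2\Lambda\epsilon}$, which
tends to zero.
\end{proof}

The rule switches at every crossing of its threshold, where its effect is
almost never observed. The data cannot exclude that these switches turn the
threshold into a barrier.

\section{Conclusion}\label{sec:conclusion}

A limit on the duration of confounding can give point identification in the
limit of frequent monitoring, with no limit on its strength. We have found
the relevant durations in two settings with rare departures or switches and
fixed $\Lambda\ge1$. For arbitrary bounded outcomes, with transition
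probabilities bounded below, the renewal time must be $o(\log T)$. For the
optimal value of a regular diffusion under a slowly growing budget of
switches, it must be $o(\sqrt T)$. Each condition is sufficient, and each is
necessary in the worst case over the laws considered.

The results have limits. The renewal must erase the whole hidden state, so
permanent traits are not covered. The successor sets are causal assumptions
and must also hold for patients whose natural treatment is overridden. For
$\tau>1$ we determine the order of the sharp bounds, and not their endpoints
at a fixed horizon. Finally, the g-formula here conditions on the full
history, and estimating it will require statistical assumptions that we have
not examined.

\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Assume~\eqref{eq:class}. Fix $M\in\cM_\tau(P)$ and an outcome $Y\in[0,1]$,
and use the process of Section~\ref{subsec:overrides}. For a $d$-history
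$h$, define
\begin{align*}
\psi_t(h)&=\E[Y\mid H_t=h,\Omega_t],\\
\phi_t(h)&=\E[Y\mid H_t=h,\Omega_t,R_t=1],\\
\chi_t(h)&=\E[Y\mid H_t=h,\Omega_t,D_t=1],
\end{align*}
with $\phi_T=\psi_T=Y$. The function $\chi_t$ is needed only where
$\rho_t>0$. By Lemma~\ref{lem:facts}(i),
\begin{equation}\label{eq:psi}
\psi_t=(1-\rho_t)\,\E^G[\psi_{t+1}\mid H_t]+\rho_t\chi_t.
\end{equation}
The next lemma says that most transitions, and most renewals, have little
effect on these conditional means.

\begin{lemma}[Energy bounds]\label{lem:energy}
We have
\[
\E^G\sum_{t=1}^T(\psi_t-\psi_{t-1})^2\le1+\Lambda,\qquad
\E^G\sum_{t=1}^T\tau^{-2}(\phi_t-\psi_t)^2\le\frac{1+\Lambda}4.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:psi}, $|\E^G[\psi_{t+1}-\psi_t\mid H_t]|\le\rho_t$. With
$\bar\psi_t=\psi_t-1/2$,
\[
(\psi_{t+1}-\psi_t)^2
=\bar\psi_{t+1}^2-\bar\psi_t^2-2\bar\psi_t(\psi_{t+1}-\psi_t).
\]
Summing and taking expectations bounds the first quantity by $1/4+\Lambda$.

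For the second, put $a_t=\phi_t-\psi_t$ and note that $a_T=0$. Divide
$\{1,\ldots,T-1\}$ into at most $2\Lambda+1$ intervals of at most
$\lceil T/(2\Lambda)\rceil$ stages each. Fix such an interval $I$ with first
stage $j$. Let $\E'$ be expectation under $\Q$ given $H_j=h$ and $\Omega_j$,
and put
\[
Z=\sum_{t\in I}\ind_{\Omega_t}a_t(H_t)\,(R_t-1/\tau),\qquad
\Theta=\E'\sum_{t\in I}\ind_{\Omega_t}a_t^2.
\]
Each $R_t$ is independent of everything drawn before it. The summands of $Z$
are therefore martingale differences, so $\E'Z=0$ and
$\E'Z^2=q\Theta/\tau$. Also
$\E[Y(R_t-1/\tau)\mid H_t,\Omega_t]=a_t/\tau$, so $\E'[YZ]=\Theta/\tau$.
Since $Y$ has variance at most $1/4$, the Cauchy--Schwarz inequality gives
\[
\Theta/\tau\le\tfrac12\sqrt{q\Theta/\tau},\qquad\text{that is,}\qquad
\Theta\le q\tau/4.
\]

By Lemma~\ref{lem:facts}(i), for $t\in I$,
\[
\Q(H_t=h',\Omega_t\mid H_j=h,\Omega_j)
=G^d(H_t=h'\mid H_j=h)\prod_{j\le i<t}(1-\rho_i).
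\]
The product is at least $1-(t-j)\Lambda/T\ge1/2$. Hence
$\E^G[\sum_{t\in I}a_t^2\mid H_j=h]\le q\tau/2$. Sum over the intervals and
use $q/\tau\le1/4$. The second quantity is then at most $(2\Lambda+1)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Part (a).} Put $o_t=\rho_t/(1-\rho_t)\le2\Lambda/T$.
Equation~\eqref{eq:psi} says that
$\psi_t-\E^G[\psi_{t+1}\mid H_t]=o_t(\chi_t-\psi_t)$. Since
$\E^G\psi_0=V_M^d$ and $\psi_T=Y$,
\begin{equation}\label{eq:bias}
V_M^d-\E^GY=\E^G\sum_{t=0}^{T-1}o_t(\chi_t-\psi_t).
\end{equation}

Fix $t$ and $h$ with $\rho_t(h)>0$, and condition on $H_t=h$, $\Omega_t$ and
$D_t=1$. Let $\sigma$ be the first renewal after $t$, or $T$ if there is
none. Under $\Q$ every $H_j$ is a $d$-history, so $\psi_j$ and $\phi_j$ can
be evaluated at it. By Lemma~\ref{lem:facts}(ii), $\chi_t(h)$ is the
conditional mean of $\phi_\sigma(H_\sigma)$. On every path,
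\begin{align*}
\phi_\sigma-\psi_t
&=\sum_{j=t+1}^{\min(t+k,T)}
\Bigl[\ind\{\sigma\ge j\}(\psi_j-\psi_{j-1})
+\ind\{\sigma=j\}(\phi_j-\psi_j)\Bigr]\\
&\qquad+\ind\{\sigma>t+k\}(\phi_\sigma-\psi_{t+k}).
\end{align*}
The last term has mean at most $q^k$ in absolute value.

Consider the conditional law of $H_j$ when all renewals after stage $t$ are
suppressed. Let $\ell_{t,j}$ be its density with respect to
$G^d(\cdot\mid H_t=h)$, and set $\ell_{t,j}=1$ where $\rho_t=0$. This law is
supported on $d$-histories, so~\eqref{eq:class} gives
\begin{equation}\label{eq:ell}
0\le\ell_{t,j}\le\eta^{-(j-t)},\qquad\E^G[\ell_{t,j}\mid H_t]=1.
\end{equation}
The event $\{\sigma\ge j\}$ has probability $q^{j-t-1}$. Given this event,
$H_j$ has density $\ell_{t,j}$. If $j<T$, a renewal then occurs at $j$ with
probability $1/\tau$, independently of $H_j$. Put
\[
f_j=\psi_j-\psi_{j-1}+\tau^{-1}(\phi_j-\psi_j).
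\]
Recalling that $\phi_T=\psi_T$, we conclude that
\[
\Bigl|\chi_t-\psi_t-\sum_{j=t+1}^{\min(t+k,T)}
q^{j-t-1}\,\E^G[\ell_{t,j}f_j\mid H_t]\Bigr|\le q^k.
\]
Substituting in~\eqref{eq:bias} and collecting the terms with the same $j$
gives
\[
|V_M^d-\E^GY|\le2\Lambda q^k+\Bigl|\E^G\sum_{j=1}^Tw_jf_j\Bigr|,
\qquad
w_j=\sum_{i=1}^{\min(k,j)}o_{j-i}\,q^{i-1}\ell_{j-i,j}.
\]
For $i\le i'$, \eqref{eq:ell} gives
$\E^G[\ell_{j-i,j}\,\ell_{j-i',j}]\le\eta^{-i}$. Therefore
\[
\E^Gw_j^2\le\frac{4\Lambda^2}{T^2}\cdot
2\sum_{1\le i\le i'\le k}q^{i+i'-2}\eta^{-i}
\le\frac{8\Lambda^2\tau B_k}{T^2}.
\]
By Lemma~\ref{lem:energy},
$(\E^G\sum_jf_j^2)^{1/2}\le\frac32\sqrt{1+\Lambda}$. The Cauchy--Schwarz
inequality now proves (a), since $\frac32\sqrt8<5$.

\medskip
\noindent\emph{Part (b), upper bound.} Take
$k=k_T=\lfloor\log T/\log(1/\eta)\rfloor$, with $T$ large enough that
$1\le k\le T/2$. Then $\eta T<\eta^{-k}\le T$, and
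$q^{2k}\le\eta^kB_k\le B_k/(\eta T)$. By (a), $\cE_T\le C\sqrt{B_k/T}$. The
sum $B_k$ is geometric with ratio $q^2/\eta=\eta^{2\alpha-1}$. It is of
order $1$, $\log T$ or $T^{1-2\alpha}$ in the three cases. It remains to
show that $\cE_T\ge c\sqrt{B_k/T}$.

\medskip
\noindent\emph{Part (b), lower bound.} Under $P$, let $S_1,\ldots,S_T$ be
independent $\mathrm{Bernoulli}(\eta)$ variables. Independently of them, let
a binary treatment switch with probability $\Lambda/T$ at each stage. Let
$d$ never switch. Then~\eqref{eq:class} holds. Take the flare model whose
forced state is $1$. Under $d$ we may write
\[
S_{t+1}=\max\bigl(\xi_t,\ind\{t\text{ is forced}\}\bigr),
\]
where the $\xi_t$ are independent $\mathrm{Bernoulli}(\eta)$ variables,
independent of the overrides and renewals. The sequence $\xi$ has the law of
the states under $G^d$.

For a binary sequence $s$ of length $T$, let $N_i(s)$ count the windows of
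$i$ consecutive positions that contain only ones. Put
\[
c_i=q^{i-1}\eta^{-i},\qquad L(s)=\sum_{i=1}^kc_iN_i(s).
\]
Let $i\le i'$. A window of length $i'$ contains $i'-i+1$ windows of length
$i$. For each $l\ge1$, at most two more overlap it and extend beyond it by
$l$ positions. Disjoint windows are independent and $\eta\le1/2$, so
\[
\operatorname{Cov}(N_i(\xi),N_{i'}(\xi))\le T\eta^{i'}(i'-i+3).
\]
It follows that
\[
\operatorname{Var}L(\xi)\le2TB_k\sum_{l\ge0}(l+3)q^l
\le6\tau^2TB_k=:\varsigma^2.
\]
Also $c_i^2\le B_k\eta^{-k}\le\varsigma^2$ for $i\le k$. Define the outcome
by truncating
\[
\frac12+\frac{L(s)-\E L(\xi)}{6\varsigma}
\]
to $[0,1]$. It is nondecreasing in $s$, so $Y(S)\ge Y(\xi)$ on every path.

Let $t^*$ be the first override, and let $t^*+i$ be the first renewal after
it, continuing the renewal coins beyond the horizon. The event $t^*\le T/2$
has probability at least $1-e^{-\Lambda/2}$. Independently of it, the length
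$i$ has probability $\tau^{-1}q^{i-1}$. Condition on such a $t^*$ and on a
length $i\le k$. By Chebyshev's inequality, with probability at least $1/4$
both $\xi_{t^*}=0$ and $|L(\xi)-\E L(\xi)|\le2\varsigma$. On this event the
forced stages create a new window of $i$ ones, so $L(S)\ge L(\xi)+c_i$.
Since $c_i\le\varsigma$, we get $Y(S)-Y(\xi)\ge c_i/(6\varsigma)$. Hence
\[
V_M^d-\E^GY\ge\frac{1-e^{-\Lambda/2}}{24\tau\varsigma}
\sum_{i=1}^kq^{i-1}c_i
=\frac{1-e^{-\Lambda/2}}{24\sqrt6\,\tau^2}\sqrt{\frac{B_k}T}.
\]

\medskip
\noindent\emph{Part (c).} If $\tau_T=o(\log T)$, apply (a) with
$k=\lfloor k_T/2\rfloor$. Then $q^k\le e^{-k/\tau_T}\to0$ and
$B_k\le2\eta^{-k}\le2\sqrt T$, so $\cE_T\to0$.

Otherwise, $\tau_T\ge c\log T$ along a subsequence, for some $c>0$. Use the
same law and flare model as in (b), and consider the event that the states
contain $2k_T+2$ consecutive ones. Under $G^d$ it has probability at most
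$T\eta^{2k_T+2}\le1/T$. Under $P_M^d$, for large $T$, it has probability at
least $(1-e^{-\Lambda/2})q^{2k_T+1}$. This stays away from zero along the
subsequence.
\end{proof}

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

We first compare a patient whose confounder has just been renewed with all
observed patients who have the same history. Fix $1\le t<T$ and a
$d$-history $h$, and put
\[
\Q^0=\Q(\cdot\mid H_t=h,\Omega_t),\qquad\Q^1=\Q^0(\cdot\mid R_t=1).
\]
Then $\Q^1\le\tau\Q^0$. Write $\E^1$ for expectation under $\Q^1$. For
$j\ge t$, let $O_j=(D_j,S_{j+1})$, and let $\cO_j$ be the $\sigma$-field
generated by $O_t,\ldots,O_{j-1}$. Define
\[
\mathsf K_j=\KL\bigl(\Q^1(O_j\in\cdot\mid\cO_j)\,\big\|\,
\Q^0(O_j\in\cdot\mid\cO_j)\bigr).
\]

\begin{lemma}[Forgetting a renewal]\label{lem:filter}
If $\tau>1$, then
$\sum_{j=t}^{T-1}q^{-(j-t)}\,\E^1\mathsf K_j\le\log\tau$.
\end{lemma}

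\begin{proof}
For $i=0,1$, let $\mu_j^i$ and $\bar\mu_j^i$ be the laws of $U_j$ under
$\Q^i$ given $\cO_j$ and given $\cO_{j+1}$, respectively. Put
$F_j=\E^1\KL(\mu_j^1\|\mu_j^0)$. Since $\mu_t^1\le\tau\mu_t^0$, we have
$F_t\le\log\tau$.

Given $\cO_j$ and $U_j$, the variable $O_j$ has the same law under both
measures. Applying the chain rule to $(U_j,O_j)$ in both orders gives
\[
F_j=\E^1\mathsf K_j+\E^1\KL(\bar\mu_j^1\|\bar\mu_j^0).
\]
Moreover, $\mu_{j+1}^i=\tau^{-1}\nu_{j+1}+q\,\bar\mu_j^im_{j+1}$, with both
kernels evaluated at $H_{j+1}$. Joint convexity and data processing for
relative entropy give $F_{j+1}\le q(F_j-\E^1\mathsf K_j)$. Iterate this
inequality and use $\E^1\mathsf K_{T-1}\le F_{T-1}$.
\end{proof}

Put $\bar\rho=\Lambda/T$, and call stage $j$ \emph{ordinary} if
$\rho_j(H_j)\le\bar\rho$. Let $f_j(H_j,S_{j+1})\in[0,1]$ be any functions,
and put
\[
g_j=f_j(H_j,S_{j+1})-\sum_sp_j(s\mid H_j)f_j(H_j,s).
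\]

\begin{lemma}[From a renewal to the next override]\label{lem:spell}
If $\tau^2\bar\rho\le1/16$, then
\begin{align}
\E^1\sum_{j=t}^{T-1}\ind_{\Omega_{j+1}}g_j&\le\frac\tau2,
\label{eq:spell1}\\
\E^1\sum_{j=t}^{T-1}\ind_{\Omega_j}D_j\ind\{j\text{ ordinary}\}
&\le\frac12+\bar\rho\,\E^1\sum_{j=t}^{T-1}\ind_{\Omega_j}.
\label{eq:spell2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:facts}(i), on $\Omega_j$ we have
$\Q^0(D_j=1\mid\cO_j)=\rho_j$, and the $\Q^0$-law of $S_{j+1}$ given $\cO_j$
and $D_j=0$ is $p_j$. If $\tau=1$, then $\Q^1=\Q^0$ and both claims follow.
Assume now that $\tau>1$.

The quantity $\E^1[\ind_{\Omega_{j+1}}g_j]$ is at most the $\Q^1$-mean of
the total variation distance between the two conditional laws of $S_{j+1}$
given $(\cO_j,D_j)$. By Pinsker's inequality, Jensen's inequality and the
chain rule, this mean is at most $(\E^1\mathsf K_j/2)^{1/2}$. By the
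Cauchy--Schwarz inequality and Lemma~\ref{lem:filter},
\[
\sum_j\bigl(\E^1\mathsf K_j/2\bigr)^{1/2}
\le\Bigl(\frac{\log\tau}2\sum_{i\ge0}q^i\Bigr)^{1/2}
=\Bigl(\frac{\tau\log\tau}2\Bigr)^{1/2}\le\frac\tau2.
\]
This proves~\eqref{eq:spell1}.

Let $i_0$ be the least integer with $4q^{i_0}\le1$. Then
$i_0\le1+\tau\log4\le3\tau$. Since $\Q^1\le\tau\Q^0$, the stages $j<t+i_0$
contribute at most $\tau i_0\bar\rho\le3\tau^2\bar\rho$ to the left side
of~\eqref{eq:spell2}.

For $j=t+i$ with $i\ge i_0$, put $\theta_i=4q^i\log\tau$. Convexity of
$x\mapsto\tau^x$ on $[0,1]$ gives $e^{\theta_i}\le1+4q^i\tau$. Suppose that
$\Omega_j$ holds and that $j$ is ordinary. The variational inequality for
relative entropy, applied to $\theta_iD_j$, gives
\[
\theta_i\,\Q^1(D_j=1\mid\cO_j)
\le\mathsf K_j+\log\bigl(1+\bar\rho(e^{\theta_i}-1)\bigr)
\le\mathsf K_j+\bar\rho\,\theta_ie^{\theta_i}.
\]
Thus
\[
\Q^1(D_j=1\mid\cO_j)\le\frac{q^{-i}\mathsf K_j}{4\log\tau}
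+\bar\rho+4q^i\tau\bar\rho.
\]
By Lemma~\ref{lem:filter} and $\sum_{i\ge i_0}4q^i\le\tau$, these stages
contribute at most
\[
\frac14+\bar\rho\,\E^1\sum_j\ind_{\Omega_j}+\tau^2\bar\rho.
\]
Since $4\tau^2\bar\rho\le1/4$, the two contributions together
give~\eqref{eq:spell2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $f_j(h,\cdot)$ be the indicator of the states to which
$P_M^d(S_{j+1}\in\cdot\mid H_j=h)$ gives more mass than $p_j(\cdot\mid h)$,
with $f_j=0$ at histories of $P_M^d$-probability zero. Then
$\E g_j=\E J_j$.

Divide the stages into \emph{spells} and \emph{gaps}. The first spell starts
at stage $0$. A spell continues up to, but not including, the first override
at or after its start, so it may be empty. That override starts a gap. The
gap continues up to, but not including, the first strictly later renewal,
which starts the next spell. The horizon ends the last spell or gap. Let $K$
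be the number of gaps. There are at most $K$ spells after the first.

Whether a later spell starts at stage $t$ is determined by $R_t$ and the
draws before it. By Lemma~\ref{lem:facts}(ii), given that it starts at $t$
with $H_t=h$, and given the past, $(D_j,S_{j+1})_{j\ge t}$ has the same law
as under $\Q^1$. Lemma~\ref{lem:spell} therefore applies to every later
spell, with $\Omega_j$ read as the absence of overrides in $[t,j)$.

\medskip
\noindent\emph{Contribution of spells and gaps.} The first spell contributes
zero to $\E\sum_jg_j$, by Lemma~\ref{lem:facts}(i). Each later spell
contributes at most $\tau/2$ in conditional mean, by~\eqref{eq:spell1}. Each
gap has conditional mean length at most $\tau$, and $g_j\le1$. Hence
\begin{equation}\label{eq:K}
\E\sum_jJ_j\le\tfrac32\,\tau\,\E K.
\end{equation}

\medskip
\noindent\emph{Number of gaps.} At most $N$ gaps start at stages that are
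not ordinary. Say that the stages of a spell, together with the override
that ends it, are \emph{at risk} for that spell. These sets are disjoint for
different spells, so they contain at most $T$ stages in total.

By Lemma~\ref{lem:facts}(i), the probability that the first spell ends with
an override at an ordinary stage is at most $\bar\rho$ times its expected
number of stages at risk. By~\eqref{eq:spell2}, the same holds conditionally
for each later spell, with $1/2$ added. Summing over the spells gives
\[
\E K\le\E N+\bar\rho\,T+\tfrac12\,\E K.
\]
Since $K\le T$ is bounded, $\E K\le2(\Lambda+\E N)$. Substituting
in~\eqref{eq:K} completes the proof.
\end{proof}

\end{document}
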